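# The Price of a Fixed Allocation in Multi-Drafter Guided Speculative Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rowan and Khisti [1] extend Guided Speculative Inference to $K$ draft models that each propose $M$ reasoning steps, and bound the KL divergence from the reward-tilted target by $O(1/N)$, where $N=MK$. We determine how far any selection rule can improve this bound. For iid drafts with bounded weights, the error is known to be exponentially small in $N$. We prove that an ensemble cannot achieve this. Even when the mixture of the drafters equals the base model, the minimax KL divergence for fixed $M$ is $(c+o(1))K^{-2M}$, and we find $c$ exactly. Under a bound on the $q$th moment of the likelihood ratio, the minimax rate is $N^{-\min(q-1,\,2M)}$, and one parameter-free rule attains it for every $q$. The $K^{-2M}$ barrier applies to every router that takes at most $M$ drafts per model. It disappears under uncapped random allocation, reversing the variance ordering familiar from multiple importance sampling.

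## I. Introduction

A language model can be improved at test time by generating several candidate reasoning steps and letting a reward model choose among them. Soft best-of-$N$ sampling randomizes this choice so that the output approximates a reward-tilted distribution [2], and *Guided Speculative Inference* (GSI) lowers the cost by taking the candidates from a small draft model [3]. Rowan and Khisti [1] replace this drafter with an ensemble and combine the drafts by multiple importance sampling (MIS). They show that the balance heuristic minimizes their upper bound on the KL divergence, while noting that it need not minimize the divergence itself. They also favor an equal, fixed batch for every drafter, partly because the largest batch determines latency.

Recent work suggests that there is much room for improvement. With one proposal and bounded weights, several selection rules have exponentially small error in $N$ [4]–[6]. In MIS estimation, moreover, a fixed allocation never has larger variance than iid sampling from the mixture [7]. One might therefore expect exponential accuracy from an ensemble too.

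In this work we show that the order of convergence is limited by the batch size of a single drafter. We obtain the exact asymptotic minimax error for ensembles whose mixture equals the base model, and the minimax rate under every moment assumption on the likelihood ratio. The hard examples have drafters with disjoint supports, which is the situation that union coverage is meant to handle.

## II. Problem Setup and Related Work

We consider one reasoning step, taking values in the countably infinite set $\mathcal X^*$ of token sequences. Given a base model $\pi_b$, a reward $r:\mathcal X^*\to[0,R]$ and $\beta>0$, the target is
$$\pi^*(x)=\pi_b(x)e^{\beta r(x)}/Z .$$
The drafters are $p_1,\dots,p_K$, their mixture is $\psi=\frac1K\sum_jp_j$, and we assume $\operatorname{supp}\pi_b\subseteq\operatorname{supp}\psi$. We write
$$L=e^{\beta R}>1,\qquad \rho=\pi^*/\psi .$$
Since $Z\ge1$, we have $\rho\le L\pi_b/\psi$. Logarithms are natural.

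Drafter $j$ supplies $X_{j,1},\dots,X_{j,M}\sim p_j$, and all $N=MK$ drafts are independent. A *selection rule* is any randomized procedure that returns one of them. It may know $\beta$, $R$, $\pi_b$ and every $p_j$ completely, but it sees the reward only on the drafts. Its output distribution is $\tilde\pi$.

For $q>1$ and $C\ge1$, define the minimax error
$$\mathcal D_{q,C}(K,M)=\inf_{\text{rules}}\ \sup\ D_{\rm KL}(\pi^*\Vert\tilde\pi),$$
where the supremum is over all $(p_1,\dots,p_K,\pi_b,r)$ with $\mathbb E_\psi[(\pi_b/\psi)^q]\le C$. Taking $C=1$ forces $\psi=\pi_b$. We call such an ensemble *matched* and denote its minimax error by $\mathcal D(K,M)$.

We will often use the function $\varphi(u)=u-\log(1+u)\ge0$. If $P,Q$ are distributions and $u=Q/P-1$ on $\operatorname{supp}P$, then
$$D_{\rm KL}(P\Vert Q)=\mathbb E_P[\varphi(u)]-\mathbb E_P[u],\qquad -\mathbb E_P[u]=1-Q(\operatorname{supp}P)\ge0. \tag{1}$$

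### A. MIS for Guided Speculative Inference

The balance heuristic selects a draft with probability proportional to $\rho$. It is shown in [1] that this gives
$$D_{\rm KL}(\pi^*\Vert\tilde\pi)\le\log\Bigl(1+\frac{L^2(1+\chi^2(\pi_b\Vert\psi))}{N}\Bigr), \tag{2}$$
and hence $\mathcal D_{2,C}(K,M)\le L^2C/N$.

### B. Selection from IID Drafts

Block and Polyanskiy [4] analyze approximate rejection sampling and give lower bounds based on target mass that the drafts miss. Shin, Pang and Jun [5] show that the minimax total variation error under $\rho\le L$ is exactly $(1-1/L)^N$, and attain it with a parameter-free rule. ExpBoN [6] also converges exponentially to the tilted target.

The closest lower bound to ours is due to Kurennoy, Yarullin and Reid [8]. As the proposal approaches the target, they identify the best order of error for rules that see only the sampled weights. That order grows with the total number of drafts. All of these results concern iid drafts.

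### C. Poisson Races and Bernoulli Factories

Our general rule truncates the Poisson process sampler of [9], [10] separately for each drafter. Lemma 1 adapts the known geometric law of the index selected by that sampler [10], [11].

Our lower bounds use a Bernoulli race [12] with a limited number of flips per coin. The link between coin-flipping algorithms and Bernstein polynomials is standard [13]. The extremal objects behind Theorem 2 come from canonical moment theory [14] and the Bernstein–Szegő polynomials [15], and we prove the properties that we need.

## III. Optimal Selection with Multiple Draft Models

We begin with a rule that uses the same model evaluations as the balance heuristic:

1. Compute $w(X_{j,m})$ for every draft, where $w=\pi_be^{\beta r}/\psi$.
2. For each drafter $j$, independently generate the first $M$ arrival times $\tau_{j,1}<\dots<\tau_{j,M}$ of a unit-rate Poisson process.
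3. Output the draft that minimizes $\tau_{j,m}/w(X_{j,m})$, or any draft if all weights vanish.

We call this the *truncated race*. For $M=1$ it coincides with the balance heuristic.

### A. Theoretical Analysis

The following pointwise bound is proved in Appendix A.

**Lemma 1.** *The truncated race satisfies, for all $x\in\operatorname{supp}\pi_b$,*
$$\tilde\pi(x)\ge\pi^*(x)\bigl(1-\eta(x)\bigr),\qquad \eta=\Bigl(\frac{\rho}{K+\rho}\Bigr)^M .$$

Bernoulli's inequality gives $\eta\le\rho/(N+\rho)$. Thus $D_{\rm KL}(\pi^*\Vert\tilde\pi)\le\log(1+\mathbb E_{\pi^*}[\rho]/N)$, and the race retains the guarantee (2). Its expected reward degradation is at most $R\,\mathbb E_{\pi^*}[\eta]$.

Lemma 1 alone gives a KL bound of order $K^{-M}$ for bounded weights. In Appendix B we double the exponent by tracking where the displaced probability goes.

**Theorem 1.** *For every $K$, $M$ and every instance, the truncated race satisfies*
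$$D_{\rm KL}(\pi^*\Vert\tilde\pi)\le30\,\mathbb E_{\pi^*}\Bigl[\log\bigl(1+(4\rho/K)^{2M}\bigr)\Bigr].$$

### B. Limits for Arbitrary Selection Rules

Selection from a matched ensemble is equivalent to a problem about coins. Let coin $j$ have unknown bias $\theta_j$, and put
$$z(t)=1+(L-1)t,\qquad W=\sum_{j=1}^Kz(\theta_j).$$
A *coin rule* observes $M$ flips $B_{j,1},\dots,B_{j,M}$ of each coin, chooses one flip $(j,m)$, possibly at random, and reports $(j,B_{j,m})$. Let $Q_\theta$ be the law of the report. The desired law is
$$P_\theta(j,1)=\frac{L\theta_j}{W},\qquad P_\theta(j,0)=\frac{1-\theta_j}{W}.$$

**Lemma 2.** *We have $\mathcal D(K,M)=\inf_{\text{coin rules}}\sup_{\theta\in[0,1]^K}D_{\rm KL}(P_\theta\Vert Q_\theta)$.*

The proof is in Appendix C. The obstruction is that $W$ depends on $\theta_j$, and only coin $j$ carries information about $\theta_j$. Its $M$ flips can produce only polynomials of degree at most $M$, and the first term of $L\theta_j/W$ that these miss has relative size of order $K^{-M}$. Our main result, proved in Appendix D, gives the exact cost.

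**Theorem 2.** *For every fixed $M\ge1$ and $L>1$,*
$$\lim_{K\to\infty}K^{2M}\,\mathcal D(K,M)=2L\Bigl(\frac{L-1}{4}\Bigr)^{2M}\max_{0\le t\le1}\frac{t(1-t)}{(1+(L-1)t)^{2M+1}} .$$

Together, Theorems 1 and 2 also settle the rate for mismatched ensembles.

**Theorem 3.** *Fix $M\ge1$ and $q,C,L>1$. As $K\to\infty$,*
$$\mathcal D_{q,C}(K,M)=\Theta\bigl(N^{-\min(q-1,\,2M)}\bigr),$$
*and the truncated race attains this rate. Moreover, $\mathcal D_{2,C}(K,M)\ge L^2(C-1)/(42N)$ for all large $N$.*

*Proof.* Let $s=\min(q-1,2M)$. We have $\log(1+y^{2M})\le(2M/s)y^s$ for $y\ge0$, and
$$\mathbb E_{\pi^*}[\rho^s]=\mathbb E_\psi[\rho^{s+1}]\le L^{s+1}C.$$
Theorem 1 therefore gives the upper bound. The class contains all matched ensembles, so Theorem 2 gives the lower bound $\Omega(N^{-2M})$.

For the other lower bound we use a missing-mass example, as in [4]. On two points $\{x_0,x_1\}$, let every drafter equal $\psi$, and set
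$$\psi(x_1)=\epsilon=(C-1)\Bigl(\frac{L}{4N}\Bigr)^q,\qquad \pi_b(x_1)=\frac{4N\epsilon}{L},\qquad r(x_0)=0,\quad r(x_1)=R .$$
For large $N$, the points $x_0$ and $x_1$ contribute at most $1$ and exactly $C-1$ to the $q$th moment, and $\pi^*(x_1)\ge2N\epsilon$. Every rule has $\tilde\pi(x_1)\le N\epsilon$. By (1), its error is at least $2N\epsilon\,\varphi(-1/2)=\Omega(N^{1-q})$. The last claim follows from $\varphi(-1/2)/8>1/42$. ∎

Under a $\chi^2$ bound alone, with $C\ge2$, the guarantee (2) is thus asymptotically optimal up to an absolute constant, including its factor $e^{2\beta R}$. Higher moments improve the rate until $q=2M+1$, and no further. In particular, with one draft per model, the balance heuristic is rate-optimal for the true KL divergence among all selection rules.

### C. The Role of the Sample Allocation

A router might choose which drafter to call next using the models, the rewards seen so far and its own randomness. If it never takes more than $M$ drafts from one model, it can be simulated by drawing all $MK$ drafts in advance. Our lower bounds therefore apply to it. On the matched hard instances, the allocation program of [1] returns the uniform allocation, since $\chi^2(\pi_b\Vert\psi)=0$.

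The barrier also has a form that is valid for all parameters, proved in Appendix E.

**Theorem 4.** *For all $K,M\ge1$ and $L>1$,*
$$\frac{2L(L-1)^{2M}}{(4K+2L)^{2M+2}}\le\mathcal D(K,M)\le30\Bigl(\frac{4L}{K}\Bigr)^{2M}.$$

Both the cap and the unknown normalizer matter, as shown in Appendix F. Part (a) below is ordinary rejection sampling.

**Proposition 1.** *Let the ensemble be matched.*

*(a) If each of $N\ge2$ drafts comes from an independently and uniformly chosen drafter, some rule has KL error at most $L^2(1-1/L)^{2N-2}$.*

*(b) Under the fixed allocation with $M\ge2$ and $K\ge2L$, a rule that is told $Z$ can achieve KL error at most $-\log\bigl(1-e^{-K/(8L^2)}\bigr)$.*

For fixed $L$ and large $K$, a budget of $N$ drafts therefore gives error $e^{-\Omega(N)}$ under random allocation, but $e^{-\Theta(N\log K/K)}$ under the fixed allocation. Equivalently, as $\varepsilon\to0$, reaching error $\varepsilon$ with $K$ distinct drafters requires a batch size of order $\log(1/\varepsilon)/\log K$. With $K$ replicas of $\psi$, a batch size of order $\log(1/\varepsilon)/K$ suffices.

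## IV. Conclusion

With $M$ drafts per model, the $O(1/N)$ guarantee for multi-drafter GSI can be improved to order $N^{-2M}$, and no further in the worst case, even for a perfectly matched ensemble. A small change to the resampling step attains the optimal rate under every moment assumption. These results are minimax statements, and the sharp ones concern large ensembles at a fixed reward range. They do not predict performance in the three-drafter experiments of [1]. The exact constant for mismatched ensembles remains open.

## Appendix

### A. Proof of Lemma 1

Put $v=\rho/K$, $P(j,x)=p_j(x)v(x)$ and $\mu_j=\sum_xP(j,x)$. Then $P$ is a distribution whose $x$-marginal is $\pi^*$. Let $Q(j,x)$ be the probability that the race outputs $x$ from drafter $j$.

Extend $(\tau_{j,m},X_{j,m})$ to all $m\ge1$. This gives independent Poisson processes $\Pi_j$ with intensities $d\tau\otimes p_j$. A point $(\tau,x)\in\Pi_j$ has *label* $(j,x)$ and *clock* $\tau/v(x)$. Its *predecessors* are the points of $\Pi_j$ with smaller $\tau$. It is *hidden* if it has at least $M$ predecessors, and *visible* otherwise. Since $v\propto w$, the race outputs the visible point with the smallest clock.

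We use Mecke's formula [16, Ch. 4]: for a Poisson process $\Pi$ with diffuse $\sigma$-finite intensity $\Lambda$ and measurable $f\ge0$,
$$\mathbb E\sum_{y\in\Pi}f(y,\Pi\setminus\{y\})=\int\mathbb E[f(y,\Pi)]\,\Lambda(dy).$$
For points with finite clocks, the substitution $\tau=tv(x)$ turns the intensity into $dt\otimes P$. Let $\Gamma_m(y)=\Pr[\mathrm{Poisson}(y)\ge m]$, so that for $c>0$,
$$\int_0^\infty ce^{-ct}\,\Gamma_m(tv)\,dt=\Bigl(\frac{v}{v+c}\Bigr)^m. \tag{A1}$$

For a set $U$ of drafters with $\mu_U=\sum_{j\in U}\mu_j>0$, call its point with the smallest clock the *leader* of $U$. The leader has clock $t$ and label $(j,x)$, where $j\in U$, with density $P(j,x)e^{-\mu_Ut}$. Given these values, the remaining points of $U$ form a Poisson process restricted to clocks above $t$. The leader's number of predecessors is then Poisson with mean at most $tv(x)$. Hence the density of a *hidden* leader is at most
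$$P(j,x)\,e^{-\mu_Ut}\,\Gamma_M(tv(x)). \tag{A2}$$

The leader of all $K$ drafters is output whenever it is visible. Integrating (A2) with $\mu_U=1$ gives
$$Q(j,x)\ge P(j,x)(1-\eta(x)), \tag{A3}$$
and summing over $j$ proves the lemma. ∎

### B. Proof of Theorem 1

Keep the notation of Appendix A, and let $u=Q/P-1$ have positive and negative parts $u_+,u_-$. By data processing and (1),
$$D_{\rm KL}(\pi^*\Vert\tilde\pi)\le\mathbb E_P[\varphi(-u_-)]+S,\qquad S=\mathbb E_P[\varphi(u_+)]-\mathbb E_P[u].$$
By (A3), $u_-\le\eta$. If $v\le1/4$, then $\varphi(-\eta)\le\eta^2\le v^{2M}$. Otherwise, $\varphi(-\eta)\le-\log(1-\eta)\le\log(1+v)$. In both cases $\varphi(-u_-)\le\log(1+(4v)^{2M})$.

We will show that
$$S\le20\,\mathbb E_P\bigl[\min(1,4v)^{2M}\bigr]. \tag{A4}$$
This suffices because $\min(1,y)\le\log(1+y)/\log2$ and $1+20/\log2<30$.

Suppose first that some $\mu_j>1/2$. Then $P[v\ge1/4]\ge\mu_j-1/4>1/4$. Also $S\le\mathbb E_P[u_+-u]=\mathbb E_P[u_-]\le1$, so (A4) holds.

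Now suppose that every $\mu_j\le1/2$. Put
$$\sigma=\frac{v}{v+1/2},\qquad h(s)=\mathbb E_P[\Gamma_M(sv)].$$
Let $Y_1$ be the overall leader, and let $Y_2$ be the leader of the drafters other than that of $Y_1$. For each fixed $i$, the leaders of $\{i\}$ and of its complement are independent, and
$$e^{-\mu_is-(1-\mu_i)t}\le e^{-(s+t)/2}\qquad(s\le t). \tag{A5}$$
There are four cases.

*Case 1: $Y_1$ is visible.* The output is $Y_1$, and the contribution to $Q(j,x)$ is at most $P(j,x)$.

*Case 2: $Y_1$ is hidden and the output is $Y_2$.* By (A2), (A5) and (A1), the contribution is at most
$$P(j,x)\iint_{s<t}h(s)e^{-(s+t)/2}\,ds\,dt=2P(j,x)\,\mathbb E_P[\eta]\le2P(j,x)\,\mathbb E_P[\sigma^M].$$

*Case 3: $Y_1$ is hidden, and $Y_2$ is visible but is not the output.* The output then comes from the drafter of $Y_1$. Let it have label $(j,x)$ and clock $t$. No other drafter has a clock below $t$. After the output is deleted, $\Pi_j$ still contains a point, namely $Y_1$, with clock below $t$ and at least $M-1$ predecessors. Applying Mecke's formula to both points bounds the contribution by
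$$P(j,x)\int_0^\infty e^{-t/2}\int_0^t\mathbb E_{p_j}[v\,\Gamma_{M-1}(sv)]\,ds\,dt=4P(j,x)\,\mathbb E_{p_j}\bigl[(v+\tfrac12)\sigma^M\bigr].$$
We have $\mathbb E_{p_j}[v\sigma^M]=\mu_j\mathbb E_P[\sigma^M\mid j]$. Since $\sigma$ increases with $v$, Chebyshev's association inequality gives $\mathbb E_{p_j}[\sigma^M]\le\mathbb E_P[\sigma^M\mid j]$. The contribution is therefore at most $4P(j,x)\,\mathbb E_P[\sigma^M\mid j]$.

*Case 4: $Y_1$ and $Y_2$ are both hidden.* The total probability of this case is at most
$$\iint_{s<t}h(s)h(t)e^{-(s+t)/2}\,ds\,dt=2\bigl(\mathbb E_P[\sigma^M]\bigr)^2.$$
It is the only case in which the output can lie outside $\operatorname{supp}P$.

On $\operatorname{supp}P$, write the contribution of Case 4 as $P(j,x)\zeta(j,x)$. We have shown that $u_+\le c_j+\zeta$, where
$$c_j=2\,\mathbb E_P[\sigma^M]+4\,\mathbb E_P[\sigma^M\mid j].$$
By (1), $\mathbb E_P[\zeta]-\mathbb E_P[u]$ equals the probability of Case 4. The Minkowski and Jensen inequalities give $\mathbb E_P[c_j^2]\le36\,\mathbb E_P[\sigma^{2M}]$. Since $\varphi(c+\zeta)\le c^2/2+\zeta$ for $c,\zeta\ge0$, we obtain
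$$S\le(18+2)\,\mathbb E_P[\sigma^{2M}].$$
Finally $\sigma\le\min(1,4v)$, which proves (A4). ∎

### C. Proof of Lemma 2

*From coin rules to selection rules.* Let $\kappa(x)=(e^{\beta r(x)}-1)/(L-1)\in[0,1]$. Give each draft an independent bit $B_{j,m}\sim\mathrm{Bernoulli}(\kappa(X_{j,m}))$. These bits are independent flips with biases $\theta_j=\mathbb E_{p_j}[\kappa]$. Run the coin rule and return the draft attached to the chosen flip.

Given the report $(j,b)$, this draft has law $p_j\kappa/\theta_j$ if $b=1$, and $p_j(1-\kappa)/(1-\theta_j)$ if $b=0$. This kernel maps $Q_\theta$ to $\tilde\pi$, and it maps $P_\theta$ to
$$\frac1W\sum_jp_j\,(L\kappa+1-\kappa)=\frac KW\,\psi e^{\beta r}=\pi^* .$$
Data processing gives $D_{\rm KL}(\pi^*\Vert\tilde\pi)\le D_{\rm KL}(P_\theta\Vert Q_\theta)$.

*From selection rules to coin rules.* Fix a selection rule with worst-case error $\varepsilon$ on matched ensembles. Let $A_1,\dots,A_K\subset\mathcal X^*$ be disjoint sets of size $n\ge M$, let $p_j$ be uniform on $A_j$, and let $\pi_b=\psi$.

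Define a coin rule as follows. Draw $M$ points without replacement from each $A_j$, assign the $m$th point the reward $RB_{j,m}$, and run the selection rule. Let $Q^{(n)}_\theta$ be the law of its report. Coin rules form a compact set, so along a subsequence these rules converge to a coin rule, with laws $Q_\theta$.

Fix $\theta$. Give each point of $A_j$ reward $R$ with probability $\theta_j$ and reward $0$ otherwise, independently. Map a point of $A_j$ to $(j,r/R)$. Let $\bar P_n$ and $\bar Q_n$ be the images of $\pi^*$ and $\tilde\pi$, averaged over the random reward. Data processing and joint convexity give $D_{\rm KL}(\bar P_n\Vert\bar Q_n)\le\varepsilon$.

The law of large numbers gives $\bar P_n\to P_\theta$. The drafts are distinct with probability at least $1-KM^2/n$, and conditionally on this event the image of the output has law $Q^{(n)}_\theta$. Hence $\bar Q_n\to Q_\theta$ along the subsequence. By lower semicontinuity, $D_{\rm KL}(P_\theta\Vert Q_\theta)\le\varepsilon$ for every $\theta$. ∎

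### D. Proof of Theorem 2

By Lemma 2 we may work with coin rules. Write $\ell=L-1$. Let $\gamma$ be the maximum in the theorem, attained at $\lambda\in(0,1)$. The claimed limit is
$$c_*=\tfrac12\,L\,\ell^{2M}\,4^{1-2M}\gamma .$$
Implied constants depend only on $M$ and $L$, and all error terms are uniform in the biases. Note that $K\le W\le LK$.

**1) A least favorable prior.** Consider the following Markov chain on $\{0,\dots,2M+1\}$. The two endpoints move to their neighbors. State $1$ moves down with probability $\lambda$ and up otherwise. Every other state moves up or down with probability $1/2$.

The transition matrix $T$ is reversible, so it is similar to the symmetric tridiagonal matrix $J_{kl}=\sqrt{T_{kl}T_{lk}}$. The spectrum of $J^2$ therefore lies in $[0,1]$. Define a finitely supported distribution $\nu$ on $[0,1]$ by $\int f\,d\nu=(f(J^2))_{00}$. Its mean is $J_{01}^2=\lambda$.

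Let $\nu_1(dt)=t\,\nu(dt)$, and let $\delta_0$ be the basis vector of state $0$. If $F$ is monic of degree $M$, the last coordinate of $JF(J^2)\delta_0$ is $\prod_{k=1}^{2M+1}J_{k-1,k}$. Thus
$$\int F^2\,d\nu_1=\Vert JF(J^2)\delta_0\Vert^2\ge\prod_{k=1}^{2M+1}J_{k-1,k}^2=4^{1-2M}\lambda(1-\lambda)=:\Delta .$$
In particular, $\nu_1$ has at least $M+1$ atoms. Its orthonormal polynomials $V_0,\dots,V_M$ exist, and the squared leading coefficient of $V_M$ is at most $1/\Delta$.

Let $u$ be a polynomial of degree at most $M$ with $u\ge-1$ on $[0,1]$ and $u(\xi)=-1$. Expanding $u$ in this basis and applying Cauchy–Schwarz gives
$$\int u^2\,d\nu_1\ge\Bigl(\sum_{k=0}^MV_k(\xi)^2\Bigr)^{-1}\ge(1-o(1))\,\Delta\,\xi^{-2M}\qquad(|\xi|\to\infty).$$
For each $\epsilon\in(0,1/2)$ there is a $\delta>0$ with $\varphi(u)\ge(\frac12-\epsilon)\min(u^2,\delta)$. If $u^2>\delta$ at one of the finitely many atoms of $\nu_1$, then $\int\varphi(u)\,d\nu_1$ is at least a fixed positive constant. Otherwise it is at least $(\frac12-\epsilon)\int u^2\,d\nu_1$. Consequently, uniformly over such $u$,
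$$\int\varphi(u)\,d\nu_1\ge\bigl(\tfrac12-o(1)\bigr)\Delta\,\xi^{-2M}. \tag{A6}$$

**2) The lower bound.** Take any coin rule, and draw the biases iid from $\nu$. Fix $j$, condition on the other biases, and put $W_{-j}=W-z(\theta_j)$.

The probability $Q_\theta(j,1)$ is a polynomial of degree at most $M$ in $\theta_j$. It vanishes at $\theta_j=0$, because the rule must report an observed flip. Therefore
$$u_j=\frac{W\,Q_\theta(j,1)}{L\theta_j}-1$$
is a polynomial of degree at most $M$ in $\theta_j$. It equals $-1$ at the root $\xi=-(1+W_{-j})/\ell$ of $W$.

We have $K/\ell\le|\xi|\le(W_{-j}+L)/\ell$ and $P_\theta(j,1)\ge L\theta_j/(W_{-j}+L)$. By (1), (A6) and Jensen's inequality,
$$\begin{aligned}
\mathbb E\bigl[D_{\rm KL}(P_\theta\Vert Q_\theta)\bigr]&\ge\sum_j\mathbb E\bigl[P_\theta(j,1)\varphi(u_j)\bigr]\\
&\ge\bigl(\tfrac12-o(1)\bigr)L\Delta\ell^{2M}\sum_j\mathbb E\bigl[(W_{-j}+L)^{-2M-1}\bigr]\\
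&\ge\bigl(\tfrac12-o(1)\bigr)\frac{KL\Delta\ell^{2M}}{((K-1)z(\lambda)+L)^{2M+1}}=(c_*-o(1))K^{-2M}.
\end{aligned}$$

**3) Two extremal polynomials.** For a scalar bias $\theta=\sin^2\omega$, define real polynomials $F_0,F_1$ by
$$F_0(\theta)\cos\omega+iF_1(\theta)\sin\omega=(-4)^{-M}\bigl(e^{i(2M+1)\omega}+(2\lambda-1)e^{i(2M-1)\omega}\bigr).$$
Both $\cos((2k+1)\omega)/\cos\omega$ and $\sin((2k+1)\omega)/\sin\omega$ are polynomials of degree $k$ in $\theta$ with leading coefficient $(-4)^k$. Hence $F_0$ and $F_1$ are monic of degree $M$. Taking squared moduli gives
$$(1-\theta)F_0(\theta)^2+\theta F_1(\theta)^2=4^{1-2M}A(\theta),\qquad A(\theta)=\lambda^2(1-\theta)+(1-\lambda)^2\theta. \tag{A7}$$
The line $A$ is tangent to $\theta(1-\theta)$ at $\lambda$. By the choice of $\lambda$, it is also tangent there to the convex function $\gamma z^{2M+1}$. Therefore
$$A(\theta)\le\gamma\,z(\theta)^{2M+1}\qquad(0\le\theta\le1). \tag{A8}$$

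**4) An optimal rule.** For $b\in\{0,1\}$, set
$$g_b(t,\theta)=\sum_{m=0}^M\frac{(-tz(\theta))^m}{m!}-\frac{(-t\ell)^M}{M!}F_b(\theta).$$
The $\theta^M$ terms cancel, so there is a Bernstein expansion
$$g_b(t,\theta)=\sum_{k=0}^{M-1}g_{b,k}(t)\binom{M-1}{k}\theta^k(1-\theta)^{M-1-k}.$$
Each $g_{b,k}$ is continuous and equals $1$ at $t=0$. Choose $0<t_0\le1/(4L)$ so that all of them lie in $[0,2]$ on $[0,t_0]$.

The rule gives each coin an independent clock. If the coin's first flip is $b$ and its other flips contain $k$ ones, the clock has density $L^bg_{b,k}(t)$ on $[0,t_0]$ and is infinite otherwise. This is valid because the density has mass at most $1/2$. The rule chooses the first flip of the coin with the smallest clock, or any flip if all clocks are infinite.

**5) Its error.** Put $a_1(\theta)=L\theta$ and $a_0(\theta)=1-\theta$, so that $a_0+a_1=z$. A coin with bias $\theta$ has first flip $b$ and clock $t\le t_0$ with density $a_b(\theta)g_b(t,\theta)$. Its clock exceeds $t$ with probability
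$$G(t,\theta)=1-\int_0^t\sum_ba_b(\theta)g_b(s,\theta)\,ds=e^{-tz(\theta)}+O(t^{M+1}).$$
It follows that
$$\frac{g_b(t,\theta)}{G(t,\theta)}=1-\frac{(-t\ell)^M}{M!}F_b(\theta)+O(t^{M+1}), \tag{A9}$$
$$H(t):=\prod_jG(t,\theta_j)=\exp\bigl(-tW+O(Kt^{M+1})\bigr).$$
Decreasing $t_0$ independently of $K$, we may assume $H(t)\le e^{-Kt/2}$ on $[0,t_0]$.

Let $Q'\le Q_\theta$ be the part of the output law that comes from finite clocks, and let $u=Q'/P_\theta-1$. Then
$$1+u(j,b)=W\int_0^{t_0}\frac{g_b(t,\theta_j)}{G(t,\theta_j)}H(t)\,dt .$$
For each $s$, $H(s/W)\to e^{-s}$ uniformly in the biases, and $H(s/W)\le e^{-s/(2L)}$. Dominated convergence gives
$$W\int_0^{t_0}\frac{t^M}{M!}H(t)\,dt=(1+o(1))W^{-M},\qquad W\int_0^{t_0}t^{M+1}H(t)\,dt=O(K^{-M-1}).$$
Write $F(j,b)=F_b(\theta_j)$. By (A9),
$$u=u_0-(-\ell/W)^MF+o(K^{-M}),$$
where $u_0$ does not depend on $(j,b)$. The mean $\mathbb E_{P_\theta}[u]=-H(t_0)$ is exponentially small, so
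$$u=-(-\ell/W)^M\bigl(F-\mathbb E_{P_\theta}[F]\bigr)+o(K^{-M}).$$
Since $Q_\theta\ge Q'$,
$$D_{\rm KL}(P_\theta\Vert Q_\theta)\le\mathbb E_{P_\theta}[\varphi(u)]+H(t_0)\le\tfrac12(\ell/W)^{2M}\,\mathbb E_{P_\theta}[F^2]+o(K^{-2M}).$$
Let $\bar\theta$ be the average bias, so that $W=Kz(\bar\theta)$. Because $A$ is affine, (A7) and (A8) give
$$\mathbb E_{P_\theta}[F^2]\le\frac{L\,4^{1-2M}A(\bar\theta)}{z(\bar\theta)}\le L\,4^{1-2M}\gamma\,z(\bar\theta)^{2M}.$$
The error is therefore at most $(c_*+o(1))K^{-2M}$, matching the lower bound. ∎

### E. Proof of Theorem 4

The upper bound follows from Theorem 1, since $\rho\le L$ for a matched ensemble.

For the lower bound, take any coin rule. Set $\theta_2=\dots=\theta_K=0$ and $\theta_1=(1-\cos\omega)/2$. With $\ell=L-1$, define $y>0$ by $\cosh y=1+2K/\ell$. The Poisson kernel expansion gives
$$P_\theta(1,1)=\frac L\ell\Bigl(1-\frac{\cosh y-1}{\cosh y-\cos\omega}\Bigr)=\frac L\ell\Bigl(1-\tanh(y/2)\sum_{k\in\mathbb Z}e^{-|k|y}e^{ik\omega}\Bigr).$$
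On the other hand, $Q_\theta(1,1)$ is a trigonometric polynomial of degree at most $M$. Comparing Fourier coefficients at frequency $M+1$ shows that, for some $\omega$,
$$|P_\theta(1,1)-Q_\theta(1,1)|\ge\frac L\ell\tanh(y/2)\,e^{-(M+1)y}.$$
By Pinsker's inequality, the KL divergence is at least twice the square of this quantity. The result follows from Lemma 2 and the bounds
$$\tanh^2(y/2)=\frac{K}{K+\ell}\ge\frac1L,\qquad e^y\le2\cosh y\le\frac{4K+2L}{\ell}.\qquad∎$$

### F. Proof of Proposition 1

(a) The drafts are iid from $\psi$. Test the first $N-1$ in turn, accepting each with probability $e^{\beta r}/L$. Return the first accepted draft, or the last draft if none is accepted. Then $\tilde\pi=(1-\delta)\pi^*+\delta\psi$ with $\delta\le(1-1/L)^{N-1}$. Since $1/L\le\rho\le L$, we have $\tilde\pi\ge\psi/L$ and
$$D_{\rm KL}(\pi^*\Vert\tilde\pi)\le\chi^2(\pi^*\Vert\tilde\pi)\le L\delta^2\chi^2(\pi^*\Vert\psi)\le L^2\delta^2 .$$

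(b) We use a bias correction in the spirit of [17]. Let $Y$ and $Y'$ be the outputs of the balance heuristic on $(X_{j,1})_j$ and $(X_{j,2})_j$, respectively. Let $U$ and $U'$ be the averages of $\rho$ over these two groups, which can be computed because $Z$ is known. Clip $U-U'$ to $[-1,1]$ and call the result $T$. Output $Y$ with probability $(1+T)/2$, and $Y'$ otherwise.

By symmetry, $\tilde\pi(x)=\mathbb E[(1+T)\mathbf 1\{Y=x\}]$. Moreover,
$$U\Pr[Y=x\mid\text{drafts}]=\frac{\rho(x)}K\sum_j\mathbf 1\{X_{j,1}=x\}, \tag{A10}$$
and $U'$ is independent of $Y$ with mean $1$. Thus $\mathbb E[(1+U-U')\mathbf 1\{Y=x\}]=\pi^*(x)$.

Clipping decreases $U-U'$ by at most $U\,\mathbf 1\{U-U'>1\}$. Using (A10) again,
$$\tilde\pi(x)\ge\pi^*(x)\Bigl(1-\max_{j:\,p_j(x)>0}\Pr[U-U'>1\mid X_{j,1}=x]\Bigr).$$
The event $U-U'>1$ requires
$$\sum_{i\ne j}\bigl(\rho(X_{i,1})-\rho(X_{i,2})\bigr)>K-L\ge K/2.$$
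The summands are centered, lie in $[-L,L]$, and are independent of one another and of $X_{j,1}$. Hoeffding's inequality bounds the conditional probability by $e^{-K/(8L^2)}$. Hence $\tilde\pi\ge(1-e^{-K/(8L^2)})\pi^*$, which gives the stated bound. ∎
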